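# The Estimated Pareto Set Is Inadmissible: A Stein Phenomenon in Multi-objective Ranking and Selection with Three or More Normal Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the last step of a multi-objective ranking and selection procedure, in which the simulation budget has been spent and a set of systems must be returned. The standard choice is the Pareto set of the sample means. We show that this choice is inadmissible. Suppose there are two or more objectives and three or more independently simulated normal systems, with known covariance matrices and fixed sample sizes, and that no Pareto system ties another system on any objective. We construct a randomized selection rule whose misclassification probability is never larger than that of the standard choice, and is strictly smaller whenever some system is non-Pareto. With four or more systems and independent objectives, it is strictly smaller at every configuration. The result resembles Stein's paradox in two ways: (a) no rule uniformly improves the classification of any one system; and (b) with independent objectives, the standard choice is admissible exactly when there is one objective or there are two systems. We give extensions to certain unknown-variance and non-normal models and to sequential SCORE. The improvement is a finite-sample effect, and we do not claim that it is large.

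**Key words:** multi-objective, ranking and selection, admissibility, simulation optimization

## 1 Introduction

We consider *multi-objective ranking and selection* (MORS), in which $r$ systems are compared on $d$ objectives through stochastic simulation, and the goal is to return the *Pareto set* of non-dominated systems. A fixed-budget MORS procedure has two parts. Its *allocation* divides the simulation budget among the systems, and its *selection rule* turns the resulting output into a set of systems. A *misclassification* (MC) occurs if that set is not the Pareto set.

Research on MORS has concentrated on allocation. Applegate, Feldman, Hunter, and Pasupathy [2018] characterize the allocation that maximizes the decay rate of the MC probability, and they approximate it by their SCORE and iSCORE allocations. Their selection rule returns the *estimated Pareto set*, which is the Pareto set of the sample means. In their §1.1, they describe this step as straightforward and place nearly all of the difficulty of MORS in the allocation.

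We ask whether that step can be improved at no cost: *is there a selection rule that uses the same output, is never more likely to misclassify than the estimated Pareto set, and is sometimes less likely?* If so, the estimated Pareto set is *inadmissible*.

With one objective, no such rule exists. There are also reasons to expect none with several objectives. We show that no rule uniformly improves the classification of any single system, and that no uniform improvement can change the decay rate. Nevertheless, the answer is yes as soon as there are three systems (see Table 1). To our knowledge, the question has not been studied before.

Table 1: Admissibility of the estimated Pareto set for independently simulated normal systems with known covariance matrices and fixed sample sizes.

| Objectives | $d=1$ | $d\ge2$, $r=2$ | $d\ge2$, $r\ge3$ |
|---|---|---|---|
| Independent | Admissible (known) | Admissible (Theorem 4) | Inadmissible (Theorem 1) |
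| Dependent | N/A | Not settled here | Inadmissible (Theorem 1) |

### 1.1 Commentary on the Proposed Rule

To see the difficulty, suppose all systems have the same mean vector. An arbitrarily small perturbation makes any nonempty set the Pareto set. By continuity, a rule that is never worse must return each set with exactly the same probability as the estimated Pareto set does at this configuration. Thus a better rule can only *exchange* outputs between answers, and no answer may lose from the exchange at any configuration for which it is correct. Our construction has the following features.

1. (An exchange in which all answers gain.) The rule acts when a group of systems are nearly tied and jointly dominate the rest. It sometimes returns one member when the whole group appears Pareto, and sometimes returns the whole group when one member appears dominant. The single members gain at first order in the differences between the means. The group gains at second order.

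2. (Tapering.) A first-order gain can be overturned when the means are far apart. We prevent this in most directions by shrinking the exchange to zero at the edge of the region where it is made.

3. (The role of a third system.) In the remaining directions, one exchange may lose. We show that an exchange involving a different pair of systems then gains enough to cover the loss. Both this step and the tapering require $r\ge3$.

4. (Limited use of normality.) The construction is a statement about Laplace transforms of compactly supported functions. Hence it also applies to other sampling models.

### 1.2 Organization

We set notation in §1.3, review related work in §2, and state the problem in §3. We construct the improved rule in §4. In §5, we show what cannot be improved. Other sampling models appear in §6, and §7 concludes.

### 1.3 Notation and Convention

Let $\mathcal S=\{1,\dots,r\}$ with $r\ge2$. An *array* $x\in(\mathbb R^d)^r$ has one row $x_s=(x_{s1},\dots,x_{sd})$ for each system, and it is *constant* if all of its rows are equal. For vectors, $\mathbf u\leqq\mathbf v$ and $\mathbf u<\mathbf v$ are coordinatewise inequalities, and $\mathbf u\le\mathbf v$ means that $\mathbf u\leqq\mathbf v$ and $\mathbf u\ne\mathbf v$. The Pareto set of an array is
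$$\mathcal P(x):=\{i\in\mathcal S:\text{ no } s\in\mathcal S \text{ has } x_s\le x_i\}.$$
It is unchanged by adding a constant array or multiplying by a positive scalar. We write $\mathbf 1$ for the vector of ones, $\mathbf e_k$ for the $k$th unit vector, and $\mathbb I\{\cdot\}$ for an indicator. Integrals over subspaces are with respect to Lebesgue measure.

## 2 Related Literature

### 2.1 Natural Selection Rules

For one objective and equal variances, selecting the best sample mean is optimal among rules that treat the systems symmetrically [Bahadur and Goodman, 1952, Lehmann, 1966, Eaton, 1967]. Gupta and Miescke [1988] and Miescke and Park [1999] study this rule under unequal variances. Basu et al. [2021] prove admissibility of the sample-average rule for optimizing a linear objective with normal noise over a compact set. These are the closest results to our question, and all concern a single objective.

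Stein [1956a] shows that the vector of three or more normal sample means is inadmissible under squared error, although each coordinate is admissible. Our conclusion is analogous, but our proof does not use shrinkage. In tests about the signs of normal means, Berger [1989] and Liu and Berger [1995] gain power by enlarging the likelihood ratio rejection region. Their tests preserve the level but raise the error probability at null configurations, which our criterion forbids. Indeed, the two-dimensional likelihood ratio test is admissible in our sense [see Nomakuchi and Sakata, 1987]. In §5 we borrow two classical devices: the analyticity argument of Lehmann [1952] and the half-space argument of Stein [1956b].

### 2.2 Work on MORS

Lee et al. [2010], Feldman and Hunter [2018], and Applegate et al. [2018] take the estimated Pareto set as given and design allocations for it. In the bandit literature, Kone et al. [2024] bound fixed-budget error exponents, and Crepon et al. [2024] attain asymptotically optimal sample complexity at fixed confidence. These results concern how to sample. We hold the sampling fixed and compare exact error probabilities.

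## 3 Problem Setting and Formulation

### 3.1 Problem Statement

Let $g$ be the array of true means, which we call the *configuration*, and let $\widehat G$ be the array of sample means. Write $\mathcal P=\mathcal P(g)$ and $\hat{\mathcal P}=\mathcal P(\widehat G)$. A *selection rule* $\delta$ is a family of nonnegative measurable functions $\delta_A$, $A\subseteq\mathcal S$, that sum to one. It returns $A$ with probability $\delta_A(\widehat G)$.

The rule commits an MC if the returned set differs from $\mathcal P$. It commits a *misclassification by exclusion* (MCE) if the returned set omits a member of $\mathcal P$. We say that $\delta$ is *never worse* if
$$\mathbb P_g\{\text{MC by }\delta\}\le\mathbb P_g\{\hat{\mathcal P}\ne\mathcal P\}\quad\text{for all } g.$$
The estimated Pareto set is *inadmissible* if some such rule makes the inequality strict for some $g$.

### 3.2 Assumptions

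Like Applegate et al. [2018], we exclude ties that involve a Pareto system. Throughout, "all $g$" means all configurations that satisfy the following assumption.

**Assumption 1.** *We have $g_{ik}\ne g_{sk}$ for all $i\in\mathcal P(g)$, $s\ne i$, and $k\in\{1,\dots,d\}$.*

Except in §6, we use the following sampling model.

**Assumption 2.** *The array $\widehat G$ is normal with mean $g$ and known positive definite covariance matrix $\Gamma$.*

If the systems are simulated independently, and system $s$ receives $n_s$ i.i.d. normal replications with covariance $\Sigma(s)$, then $\Gamma$ is block diagonal with blocks $\Sigma(s)/n_s$. If the objectives are also independent, then $\Gamma$ is diagonal.

Give arrays the inner product $\langle x,y\rangle=x^\intercal\Gamma^{-1}y$, with norm $\|\cdot\|$. Let $\mathcal H$ be the orthogonal complement of the constant arrays. To *center* an array is to project it onto $\mathcal H$, which preserves its Pareto set. For $\mathbf u\in\mathbb R^d$, let $[\mathbf u]_s$ be the centered version of the array with $\mathbf u$ in row $s$ and zeros elsewhere.

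**Assumption 3.** *For all $j\ne l$, the bilinear form $(\mathbf u,\mathbf v)\mapsto\langle[\mathbf u]_j,[\mathbf v]_l\rangle$ is nonsingular.*

Assumption 3 *always holds for independently simulated systems*. In that case, with $Q_s=n_s\Sigma(s)^{-1}$, the form equals $-\mathbf u^\intercal Q_j(\sum_sQ_s)^{-1}Q_l\mathbf v$. The determinants of these forms are rational functions of $\Gamma$ that do not vanish identically, so the assumption also holds for almost every $\Gamma$. Thus we allow generic dependence between systems, such as that induced by common random numbers.

## 4 A Rule That Improves on the Estimated Pareto Set

We now state the main result.

**Theorem 1.** *Let $r\ge3$ and $d\ge2$. Under Assumptions 1–3, there is a selection rule with the following properties.*

*(a) Its MC and MCE probabilities are at most those of $\hat{\mathcal P}$ for all $g$. Both are strictly smaller whenever $\mathcal P\ne\mathcal S$.*

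*(b) If $r\ge4$ and $\Gamma$ is diagonal, both are strictly smaller for all $g$.*

For a bounded, compactly supported function $f$ on $\mathcal H$, write $\mathbb Lf(\theta):=\int_{\mathcal H}f(x)e^{\langle\theta,x\rangle}dx$. Theorem 1 rests on the following geometric statement.

**Theorem 2.** *Let $r\ge3$ and $d\ge2$, and let Assumption 3 hold. There are measurable functions $\psi_A:\mathcal H\to[-1,1]$, $A\subseteq\mathcal S$, vanishing outside the unit ball, such that:*

*(i) $\sum_A\psi_A=0$, and $\psi_A(x)\ge0$ whenever $\mathcal P(x)\ne A$;*

*(ii) $\mathbb L\psi_A(\theta)\ge0$ for all $\theta\in\mathcal H$ whenever $|A|\ge2$;*

*(iii) $\mathbb L\psi_{\mathcal P(\theta)}(\theta)>0$ for all $\theta\in\mathcal H$ that satisfy Assumption 1 and have $\mathcal P(\theta)\ne\mathcal S$.*

*If $r\ge4$ and $\Gamma$ is diagonal, the restriction $\mathcal P(\theta)\ne\mathcal S$ can be removed.*

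*Proof of Theorem 1.* Let $X$ and $\theta$ be the centered versions of $\widehat G$ and $g$. Then $X$ has density $\phi(x)e^{\langle\theta,x\rangle-\|\theta\|^2/2}$, where $\phi$ is the standard normal density on $\mathcal H$. Let $\gamma$ be the minimum of $\phi$ on the unit ball, and set
$$\delta_A:=\mathbb I\{\hat{\mathcal P}=A\}+\gamma\,\psi_A(X)/\phi(X).\tag{1}$$
By (i), these numbers are nonnegative and sum to one. Moreover,
$$\mathbb P_g\{\delta\text{ returns }A\}-\mathbb P_g\{\hat{\mathcal P}=A\}=\gamma e^{-\|\theta\|^2/2}\,\mathbb L\psi_A(\theta).$$
For the MC probability, take $A=\mathcal P$. For the MCE probability, sum over $A\supseteq\mathcal P$. Both claims follow from (ii) and (iii). □

If the systems are simulated independently and some $n_s\ge2$, the rule needs no external random numbers. The difference between two replications of system $s$ is independent of $\widehat G$ and has a known continuous law, so it can supply the randomization in (1).

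The rest of this section proves Theorem 2. It suffices to construct bounded functions with bounded supports, since a common dilation and a common positive factor preserve (i)–(iii).

### 4.1 The Exchange Within a Group

Call $A\subseteq\mathcal S$ a *group* if $2\le|A|\le r-1$. Since $r\ge3$, every pair is a group. For a group $A$, define
$$\mathcal L_A:=\{y\in\mathcal H:y_i=y_j\text{ for all }i,j\in A\}.$$
Let $\mathcal N_A$ be its orthogonal complement in $\mathcal H$, and let $m_A=\dim\mathcal N_A$. Projection onto $\mathcal N_A$ preserves the differences between rows in $A$, and these differences determine an element of $\mathcal N_A$. For $i\in A$, define
$$\mathcal K_i:=\{w\in\mathcal N_A:w_i<w_j\text{ for all }j\in A\setminus\{i\}\},$$
and let
$$\mathcal M:=\{w\in\mathcal N_A:\text{for all distinct }j,l\in A,\ w_{jk}<w_{lk}\text{ for some }k\}.$$
These are open cones, and $\mathcal M=-\mathcal M$. The cone $\mathcal M$ is nonempty because $d\ge2$.

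In the next lemma, $U_i$ describes the outputs that the answer $A$ gives to the answer $\{i\}$, and $V_i$ describes those it receives in return.

**Lemma 1.** *For each group $A$, there are a constant $B$ and random vectors $U_i\in\mathcal M$ and $V_i\in\mathcal K_i$, $i\in A$, with bounded densities on $\mathcal N_A$ and norms at most $B$, such that*
$$\sum_{i\in A}\big(\mathbb Ee^{\langle t,V_i\rangle}-\mathbb Ee^{\langle t,U_i\rangle}\big)>0\quad\text{for all }t\in\mathcal N_A\setminus\{0\},\tag{2}$$
$$\mathbb Ee^{\langle t,U_i\rangle}-\mathbb Ee^{\langle t,V_i\rangle}\ge\|t\|-B^2\|t\|^2e^{B\|t\|}\quad\text{for all }t\in\overline{\mathcal K_i}.\tag{3}$$

*Proof.* Let $\chi(u)=e^u-1-u$. This function is nonnegative and convex, and $\chi(u)\le\chi(|u|)\le u^2e^{|u|}$. Also, $\chi(\lambda u)\ge\lambda^2\chi(u)$ for $\lambda\ge1$ and $u\ge0$. Let $I$ be uniform on $A$ and independent of all other variables.

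Define $\nu_i\in\mathcal N_A$ by $\langle t,\nu_i\rangle=C\sum_{j\in A}\sum_k(t_{jk}-t_{ik})$. Then $\sum_i\nu_i=0$. On $\overline{\mathcal K_i}$, the double sum equals $\sum_{j\in A}\sum_k|t_{jk}-t_{ik}|$, which is a norm on $\mathcal N_A$. Hence we can choose $C$ so that $\langle t,\nu_i\rangle\ge\|t\|$ on $\overline{\mathcal K_i}$ for every $i\in A$.

Let $z_i$ be the projection of $[-\mathbf 1]_i$ onto $\mathcal N_A$. Then $z_i\in\mathcal K_i$, and $\sum_iz_i=0$ because $\sum_{i\in A}[-\mathbf 1]_i\in\mathcal L_A$. Let $Z_i$ be uniform on a closed ball in $\mathcal K_i$ centered at $z_i$. Since $Z_I$ has mean zero and a density,
$$c:=\min_{\|t\|=1}\mathbb E\max\{\langle t,Z_I\rangle,0\}>0.$$
Applying Jensen's inequality to the positive part gives
$$\mathbb Ee^{\langle t,Z_I\rangle}=1+\mathbb E\chi(\langle t,Z_I\rangle)\ge1+\chi(c\|t\|).\tag{4}$$

For $q\in(0,1)$, let $V_i$ equal $Z_i$ with probability $1-q$ and $Z_i/q$ with probability $q$. Then $\mathbb EV_i=(2-q)z_i$. Set
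$$U_i:=(2-q)z_i+\nu_i+W,$$
where $W$ is uniform on the union of the unit balls centered at $\pm w^*$. Take $w^*$ to be a large multiple of a point of $\mathcal M$, so that $W$ and all $U_i$ lie in $\mathcal M$ for every $q\in(0,1)$. Then $\|U_i\|\le R$ for some $R\ge c$ that does not depend on $q$.

Choose $q<c^2/R^2$, so that $c/(qR)\ge1$. Since $\mathbb EU_I=0$, for $t\ne0$ we have
$$\mathbb Ee^{\langle t,V_I\rangle}-1\ge q\,\chi(c\|t\|/q)\ge\frac{c^2}{qR^2}\chi(R\|t\|)>\chi(R\|t\|)\ge\mathbb Ee^{\langle t,U_I\rangle}-1.$$
This proves (2). Let $B$ bound the norms of all $U_i$ and $V_i$. The left side of (3) equals $\langle t,\nu_i\rangle+\mathbb E\chi(\langle t,U_i\rangle)-\mathbb E\chi(\langle t,V_i\rangle)$, which proves (3). □

### 4.2 Placing and Tapering the Exchanges

Fix one constant $B$ that serves for all groups. For each group $A$, define
$$\mathcal O_A:=\{y\in\mathcal L_A:\|y\|<1,\ y_i<y_s\text{ for all }i\in A,\ s\notin A\},\qquad\rho_A(y):=\operatorname{dist}(y,\mathcal L_A\setminus\mathcal O_A).$$
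The set $\mathcal O_A$ is nonempty and open in $\mathcal L_A$. The function $\rho_A$ is 1-Lipschitz on $\mathcal L_A$ and at most one.

For $i\in A$ and $s\notin A$, the linear functional $y_{sk}-y_{ik}$ is positive on $\mathcal O_A$, so it is at least a positive constant times $\rho_A(y)$ there. Hence there is $c_0>0$ with the following property. If $y\in\mathcal O_A$, $w\in\mathcal N_A$, and $\|w\|\le c_0\rho_A(y)$, then every member of $A$ dominates every non-member in the array $y+w$. For such $y$ and $w$,
$$\mathcal P(y+w)=\{i\}\ \text{ if }w\in\mathcal K_i,\qquad\mathcal P(y+w)=A\ \text{ if }w\in\mathcal M.\tag{5}$$

Let $0<\varepsilon\le c_0/B$. For $y\in\mathcal O_A$ and $w\in\mathcal N_A$, set
$$f_{A,i}(y+w):=\varepsilon^{-m_A}\,(p_{U_i}-p_{V_i})\Big(\frac{w}{\varepsilon\rho_A(y)}\Big),$$
where $p_{U_i}$ and $p_{V_i}$ are the densities from Lemma 1. Set $f_{A,i}=0$ elsewhere. For each system $i$ and each group $A$, define
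$$\psi_{\{i\}}:=\sum_{\text{groups }A\ni i}f_{A,i},\qquad\psi_A:=-\sum_{i\in A}f_{A,i},$$
and let $\psi_\emptyset=\psi_{\mathcal S}=0$. These functions are bounded and have bounded supports. They sum to zero, and by (5) they satisfy the sign condition in (i).

Decompose $\theta=\eta_A+\mu_A$ with $\eta_A\in\mathcal L_A$ and $\mu_A\in\mathcal N_A$. Integrating over $w$ gives
$$\mathbb Lf_{A,i}(\theta)=\int_{\mathcal O_A}\rho_A^{m_A}e^{\langle\eta_A,y\rangle}\Big(\mathbb Ee^{\varepsilon\rho_A\langle\mu_A,U_i\rangle}-\mathbb Ee^{\varepsilon\rho_A\langle\mu_A,V_i\rangle}\Big)dy,\tag{6}$$
where $\rho_A=\rho_A(y)$. By (2), we have $\mathbb L\psi_A(\theta)\ge0$, with strict inequality if $\mu_A\ne0$. Under Assumption 1, $\mu_A\neq0$ when $\mathcal P(\theta)=A$. This proves (ii), and it proves (iii) when $\mathcal P(\theta)$ is a group.

It remains to protect the answers $\{i\}$. Fix $i$, and let $\theta$ be a nonzero element of
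$$\mathcal C_i:=\{\theta\in\mathcal H:\theta_i\leqq\theta_s\text{ for all }s\}.$$
Then $\mu_A\in\overline{\mathcal K_i}$ for every group $A\ni i$. By (3) and (6),
$$\mathbb L\psi_{\{i\}}(\theta)\ge\varepsilon\,a(\theta)-B^2\varepsilon^2\sum_{A\ni i}\ell_A(\theta),\qquad a(\theta):=\sum_{A\ni i}a_A(\theta),\tag{7}$$
where the sums run over groups, and the gain and loss terms are
$$a_A(\theta):=\|\mu_A\|\int_{\mathcal O_A}\rho_A^{m_A+1}e^{\langle\eta_A,y\rangle}dy,$$
$$\ell_A(\theta):=\|\mu_A\|^2\int_{\mathcal O_A}\rho_A^{m_A+2}e^{\langle\eta_A,y\rangle+B\varepsilon\rho_A\|\mu_A\|}dy.$$
Note that $a(\theta)>0$. We must show that the losses are at most a constant times $a(\theta)$ on the whole unbounded cone $\mathcal C_i$. The taper absorbs the extra exponential factor in $\ell_A$ when $\eta_A$ is not small relative to $\theta$.

**Lemma 2.** *For every group $A$, $\eta\in\mathcal L_A$, and $k\ge1$,*
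$$\int_{\mathcal O_A}\rho_A^ke^{\langle\eta,y\rangle+\rho_A\|\eta\|/2}dy\le2^{k+1}\int_{\mathcal O_A}\rho_A^ke^{\langle\eta,y\rangle}dy.$$

*Proof.* Assume $\eta\ne0$, and let $y^+=y+\rho_A(y)\eta/(2\|\eta\|)$. On each line parallel to $\eta$, the map $y\mapsto y^+$ is an increasing Lipschitz bijection with derivative at least $1/2$ almost everywhere. Also, $\rho_A(y^+)\ge\rho_A(y)/2$ and $\langle\eta,y^+\rangle=\langle\eta,y\rangle+\rho_A(y)\|\eta\|/2$. Substituting $y^+$ for the variable of integration on the right proves the claim. □

### 4.3 The Role of the Third System

When $\eta_A$ is small relative to $\theta$, we look for a gain from another group. For unit vectors $\theta\in\mathcal C_i$, define the continuous function
$$\Phi(\theta):=\max_{s\ne i}\ \max_{y\in\overline{\mathcal O_{\{i,s\}}}}\ \min\big\{\|\mu_{\{i,s\}}\|,\ \rho_{\{i,s\}}(y),\ \langle\theta,y\rangle\big\}.$$

**Lemma 3.** *(a) We have $\Phi(\theta)>0$ unless $\theta=[\mathbf u]_j$ for some $j\ne i$ and $\mathbf u\ge\mathbf 0$.*

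*(b) For every $\kappa>0$, there is $c_\kappa>0$ such that $a(\theta)\ge c_\kappa\|\theta\|e^{\kappa\|\theta\|/2}$ whenever $\theta\in\mathcal C_i\setminus\{0\}$ and $\Phi(\theta/\|\theta\|)\ge\kappa$.*

*Proof.* (a) Let $\mathbf u_j=\theta_j-\theta_i\geqq\mathbf 0$, so that $\theta=\sum_{j\ne i}[\mathbf u_j]_j$. Since $\langle\theta,\theta\rangle>0$, some $j\ne i$ has $\langle\theta,[\mathbf u_j]_j\rangle>0$. Suppose $\theta\ne[\mathbf u_j]_j$. Then $\mathbf u_s\ne\mathbf 0$ for some $s\notin\{i,j\}$, and hence $\mu_{\{i,s\}}\ne0$. For small $\zeta>0$, the array
$$y=[\mathbf u_j]_j+\zeta\sum_{l\notin\{i,s\}}[\mathbf 1]_l$$
satisfies $\langle\theta,y\rangle>0$, and a positive multiple of it lies in $\mathcal O_{\{i,s\}}$. Thus $\Phi(\theta)>0$.

(b) Let $s$ and $y$ attain $\Phi(\theta/\|\theta\|)$. Then $\|\mu_{\{i,s\}}\|\ge\kappa\|\theta\|$. On the ball of radius $\kappa/2$ about $y$ in $\mathcal L_{\{i,s\}}$, we have $\rho_{\{i,s\}}\ge\kappa/2$ and $\langle\eta_{\{i,s\}},\cdot\rangle=\langle\theta,\cdot\rangle\ge\kappa\|\theta\|/2$. Restrict the integral defining $a_{\{i,s\}}$ to this ball. □

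*Proof of Theorem 2, except its last sentence.* First, every nonzero array $\theta=[\mathbf u]_j$ has $\eta_A\ne0$ for every group $A$. To see this, choose $l\notin A$. If $l=j$, then $\theta\in\mathcal L_A$. If $l\ne j$, Assumption 3 gives an array $[\mathbf v]_l\in\mathcal L_A$ that is not orthogonal to $\theta$.

By Lemma 3(a) and compactness, there is therefore $\kappa>0$ such that
$$\max\{\Phi(\theta),\|\eta_A\|\}\ge\kappa$$
for all $i$, all groups $A\ni i$, and all unit vectors $\theta\in\mathcal C_i$. Let $\lambda=\kappa/8$, and require $B\varepsilon\le\lambda/4$. For nonzero $\theta\in\mathcal C_i$ and a group $A\ni i$, there are two cases.

*Case 1: $\|\eta_A\|\ge\lambda\|\theta\|$.* Then $\|\mu_A\|\le\|\eta_A\|/\lambda$, so
$$\rho_A\|\mu_A\|e^{B\varepsilon\rho_A\|\mu_A\|}\le\lambda^{-1}\rho_A\|\eta_A\|e^{\rho_A\|\eta_A\|/4}\le4\lambda^{-1}e^{\rho_A\|\eta_A\|/2}.$$
Lemma 2 gives $\ell_A(\theta)\le2^{m_A+4}\lambda^{-1}a_A(\theta)$.

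*Case 2: $\|\eta_A\|<\lambda\|\theta\|$.* Then $\Phi(\theta/\|\theta\|)\ge\kappa$. Since $\|y\|\le1$ and $\rho_A\le1$ on $\mathcal O_A$,
$$\ell_A(\theta)\le\operatorname{vol}(\mathcal O_A)\|\theta\|^2e^{\kappa\|\theta\|/4}\le4\kappa^{-1}\operatorname{vol}(\mathcal O_A)\|\theta\|e^{\kappa\|\theta\|/2}.$$
By Lemma 3(b), this is at most a constant times $a(\theta)$.

Thus $\sum_{A\ni i}\ell_A(\theta)\le C_1a(\theta)$, where $C_1$ does not depend on $i$, $\theta$, or $\varepsilon$. Require also that $B^2C_1\varepsilon\le1/2$. Then (7) gives
$$\mathbb L\psi_{\{i\}}(\theta)\ge\varepsilon\,a(\theta)/2>0\quad\text{for all }\theta\in\mathcal C_i\setminus\{0\}.\tag{8}$$
If $\mathcal P(\theta)=\{i\}$, then $\theta\in\mathcal C_i\setminus\{0\}$. This completes (iii). □

### 4.4 Configurations in Which Every System Is Pareto

So far, the answer $\mathcal S$ is untouched. We now pass it part of the surplus in (8).

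*Proof of the last sentence of Theorem 2.* Let $r\ge4$, let $\Gamma$ be diagonal, and let $A=\{1,\dots,r-2\}$. Centering now subtracts from each column an average of that column with positive weights. The space $\mathcal N_A$ consists of the centered arrays that vanish outside $A$, so $w_i<\mathbf 0$ for $w\in\mathcal K_i$.

*The exchange.* Let $y^*$ be the unit vector in the direction of $[\mathbf 1-\mathbf e_1]_{r-1}+[\mathbf 1-\mathbf e_2]_r$. Its rows in $A$ are strictly negative, so
$$\langle[\mathbf u]_j,y^*\rangle<0\quad\text{for all }j\in A\text{ and }\mathbf u\ge\mathbf 0.\tag{9}$$
Take $W$, $Z_i$, and $c$ from the proof of Lemma 1 for the group $A$, and make the following choices.

- Let $W'$ be a positive multiple of $W$ with norm at most one and all entries in $(-1/2,1/2)$.
- Choose $\Lambda>1/c$ so that all entries in row $i$ of $\Lambda Z_i$ are below $-2$, for every $i\in A$.
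- Let $\xi$ be independent of these variables and uniform on a ball in $\mathcal L_A$ centered at $[-\mathbf e_1]_{r-1}+[-\mathbf e_2]_r$. Take the ball so small that each difference $\xi_{sk}-\xi_{1k}$ differs from its value at the center by less than $1/2$.

For all small $h>0$,
$$\mathcal P\big(y^*+h(\xi+W')\big)=\mathcal S,\qquad\mathcal P\big(y^*+h(\xi+\Lambda Z_i)\big)=\{i\}.$$
Indeed, in the first array, systems $r-1$ and $r$ are best on objectives 1 and 2, respectively. Each trails all of $A$ on the other of these two objectives, and $W'\in\mathcal M$. In the second array, system $i$ is best on every objective.

For $\tau>0$, let $p$ and $p_i$ be the densities on $\mathcal H$ of $\tau$ times these two random arrays. For $\beta>0$, add $\beta(p-p_i)$ to $\psi_{\{i\}}$ for each $i\in A$, and set $\psi_{\mathcal S}=\beta\sum_{i\in A}(p_i-p)$. Property (i) is preserved. By (4), for nonzero $t\in\mathcal N_A$,
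$$\mathbb Ee^{\langle t,\Lambda Z_I\rangle}>1+\chi(\|t\|)\ge\mathbb Ee^{\langle t,W'\rangle}.$$
Hence $\mathbb L\psi_{\mathcal S}(\theta)\ge0$, with strict inequality when $\mu_A\ne0$. This gives (ii) and (iii) for the answer $\mathcal S$.

*The cost to the answers $\{i\}$.* There is a constant $B'$, independent of $\tau$ and $h$, such that
$$|\mathbb L(p-p_i)(\theta)|\le\tau hB'\|\mu_A\|\exp\{\tau\langle\theta,y^*\rangle+\tau hB'\|\theta\|\}.\tag{10}$$
Let $\sigma(\theta)=\max_{y\in\overline{\mathcal O_A}}\langle\theta,y\rangle\ge0$. It is positive at $[\mathbf u]_j$ for $j\notin A$ and $\mathbf u\ge\mathbf 0$. By Lemma 3(a), (9), and compactness, there is $\kappa'\in(0,1]$ such that
$$\max\{\Phi(\theta),\ \sigma(\theta),\ -\langle\theta,y^*\rangle\}\ge\kappa'$$
for all $i\in A$ and all unit vectors $\theta\in\mathcal C_i$. Set $\tau=\kappa'/4$, and require $hB'\le\kappa'/2$.

Let $\theta\in\mathcal C_i\setminus\{0\}$. If $\Phi(\theta/\|\theta\|)\ge\kappa'$, the exponent in (10) is at most $\kappa'\|\theta\|/2$. Lemma 3(b) then bounds (10) by a constant times $a(\theta)$.

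Otherwise, $\sigma(\theta)\ge\kappa'\|\theta\|$ or $\langle\theta,y^*\rangle\le-\kappa'\|\theta\|$. In both cases, $\sigma(\theta)-\tau\langle\theta,y^*\rangle\ge\tau\kappa'\|\theta\|$. So the exponent in (10) is at most $\sigma(\theta)-\zeta\|\theta\|$, where $\zeta=\tau\kappa'/2$. By compactness, the integral of $\rho_A^{m_A+1}$ over a ball of radius $\zeta$ centered in $\overline{\mathcal O_A}$ is at least some $c'>0$. Centering the ball at a point that attains $\sigma(\theta)$ gives
$$a_A(\theta)\ge c'\|\mu_A\|e^{\sigma(\theta)-\zeta\|\theta\|}.$$
Again, (10) is at most a constant times $a(\theta)$.

For small $\beta$, the added terms therefore use at most half of the surplus in (8), and (iii) continues to hold for the answers $\{i\}$. □

## 5 What Cannot Be Improved

In this section, we require only Assumptions 1 and 2.

### 5.1 The Classification of a Single System

The gain in Theorem 1 is a joint effect. It cannot be obtained for any one system.

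**Theorem 3.** *Let $d\ge2$ and fix $s\in\mathcal S$. Suppose that, for all $g$, a rule $\delta$ is at least as likely as $\hat{\mathcal P}$ to classify system $s$ correctly. Then $\sum_{A\ni s}\delta_A(x)=\mathbb I\{s\in\mathcal P(x)\}$ for almost every $x$.*

*Proof.* Let $D(g)=\mathbb P_g\{\delta\text{ includes }s\}-\mathbb P_g\{s\in\hat{\mathcal P}\}$. This function is real analytic on the space of all arrays. Under Assumption 1, it is nonnegative where $s$ is Pareto and nonpositive where $s$ is not.

Suppose $D\not\equiv0$. Fix $j\ne s$, and use $u=g_{s1}-g_{j1}$ as a coordinate in place of $g_{s1}$. Let $k\ge0$ be the least integer such that $\partial_u^kD$ does not vanish identically on the hyperplane $u=0$. By analyticity, this derivative is nonzero on a dense subset of the hyperplane. At each point of that subset, $D$ changes sign across $u=0$ if and only if $k$ is odd.

Consider such points at which $s$ and $j$ beat all other systems on all objectives. If $j$ beats $s$ on objectives $2,\dots,d$, then $s$ is Pareto for small $u<0$ and non-Pareto for small $u>0$, so $k$ is odd. If $s$ beats $j$ on those objectives, then $s$ is Pareto on both sides, so $k$ is even. This contradiction shows that $D\equiv0$. Completeness of the normal location family gives the claim. □

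### 5.2 One Objective or Two Systems

Neither condition on $r$ and $d$ in Theorem 1 can be dropped.

**Theorem 4.** *Let $\Gamma$ be diagonal. The estimated Pareto set is admissible if and only if $d=1$ or $r=2$.*

*Proof.* By Theorem 1, we need only prove admissibility in the two stated cases. Let $\delta$ be never worse.

The case $d=1$ is known, and we include a proof for completeness. Let $v_i$ be the variance of $\widehat G_i$. Let $g^{(i)}$ equal $-v_i$ at system $i$ and zero elsewhere. Then
$$\sum_ie^{v_i/2}\,\mathbb P_{g^{(i)}}\{\delta\text{ returns }\{i\}\}=\mathbb E_0\sum_i\delta_{\{i\}}(\widehat G)e^{-\widehat G_i}.$$
Up to null sets, the right side is uniquely maximized by selecting the smallest sample mean. Hence $\delta$ is that rule.

Now let $r=2$ and $d\ge2$. Let $Y$ be $\widehat G_2-\widehat G_1$ with its coordinates scaled to unit variance. Restrict attention to $g\in\mathcal H$. The constant component of $\widehat G$ is then independent of $Y$ and has a fixed law. After averaging over it, we may regard $\delta$ as a function of $Y$.

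For $t>0$, the mean $\mathbb EY=t\mathbf e_k$ is a limit of configurations with $\mathcal P=\{1\}$, and also of configurations with $\mathcal P=\{1,2\}$. By continuity, $\delta$ returns each of these sets at least as often as $\hat{\mathcal P}$ does at this mean. Therefore
$$e^{-t^2/2}\,\mathbb E_0\big[\delta_{\{2\}}(Y)e^{tY_k}\big]=\mathbb E_{t\mathbf e_k}\delta_{\{2\}}(Y)\le\mathbb P_{t\mathbf e_k}\{Y<\mathbf 0\}\le e^{-t^2/2}.$$
Letting $t\to\infty$ shows that $\delta_{\{2\}}=0$ almost everywhere on $\{Y_k>0\}$. This holds for each $k$, so $\delta_{\{2\}}\le\mathbb I\{Y<\mathbf 0\}$. Since $\delta$ is no worse at a configuration with $\mathcal P=\{2\}$, equality holds almost everywhere. By symmetry, $\delta_{\{1\}}=\mathbb I\{Y>\mathbf 0\}$. Thus $\delta$ is nowhere strictly better. □

### 5.3 The Decay Rate

Fix the allocation proportions, so that $\Gamma=\Gamma_1/n$ at budget $n$. For independent systems, the decay rate of $\mathbb P\{\hat{\mathcal P}\ne\mathcal P\}$ is the *brute force rate* of Applegate et al. [2018]. The next result shows that their allocation problem is unaffected by any uniform improvement of the selection rule.

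**Proposition 1.** *For each $n$, let $\delta^n$ be never worse. Then for all $g$, the MC probabilities of $\delta^n$ and $\hat{\mathcal P}$ have the same exponential decay rate.*

*Proof.* Use the norm defined by $\Gamma_1$. Let $z$ be the infimum of $\|g'-g\|^2/2$ over arrays $g'$ that have no ties on any objective and satisfy $\mathcal P(g')\ne\mathcal P(g)$. A chi-squared tail bound shows that both MC probabilities are at most $e^{-nz+o(n)}$.

Fix such a $g'$. Under $g'$, each rule returns $\mathcal P(g')$ with probability tending to one. Also under $g'$, the log likelihood ratio of $g$ to $g'$ is $-n\|g'-g\|^2/2+O_p(\sqrt n)$. By a change of measure, both MC probabilities under $g$ are at least $e^{-n\|g'-g\|^2/2-o(n)}$. Optimizing over $g'$ shows that both rates equal $z$. □

## 6 Other Sampling Models

Theorem 2 does not involve the normal density, and its functions can be dilated into any neighborhood of the origin. We give two applications.

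### 6.1 Unknown Variances and Non-normal Output

**Theorem 5.** *Let $r\ge3$ and $d\ge2$, and fix sample sizes $n_s\ge1$ with total $n$. Suppose that the outputs are independent across systems, objectives, and replications, and that one of the following models holds.*

*(a) The outputs on objective $k$ are normal with an unknown variance $\sigma_k^2$ common to all systems, and $n>r$.*

*(b) The outputs of system $s$ on objective $k$ have finite mean and density proportional to $e^{\theta_{sk}x}f_k(x)$, where $\theta_{sk}$ is unknown. Here $f_k$ is a known density that is continuous and positive on an open interval and zero elsewhere.*

*Then there is a rule, based on the outputs and free of unknown parameters, whose MC and MCE probabilities never exceed those of $\hat{\mathcal P}$ under Assumption 1. Both are strictly smaller if $\mathcal P\ne\mathcal S$ or $r\ge4$.*

*Proof.* Use the inner product $\sum_sn_sx_s^\intercal y_s$, which corresponds to a diagonal $\Gamma$. We will find statistics $T$ and $X\in\mathcal H$ with $\mathcal P(X)=\hat{\mathcal P}$ such that, given $T=t$, the density of $X$ is proportional to $e^{\langle\theta',x\rangle}p_t(x)$. Here $\theta'\in\mathcal H$ has the same ordering as $g$ in each column. The function $p_t$ is known and is at least some $\gamma_t>0$ on a ball of some radius $h_t>0$ about the origin.

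Given such statistics, set
$$\delta_A=\mathbb I\{\hat{\mathcal P}=A\}+\gamma_T\,\psi_A(X/h_T)/p_T(X).$$
The conditional change in the probability of returning $A$ is $\mathbb L\psi_A(h_t\theta')$ times a positive factor that does not depend on $A$. The conclusion follows as in Theorem 1.

For (a), let $T$ consist of the grand mean $\bar G_k$ of each objective and the total sum of squares $S_k^2$ about it. Let $X_{sk}=(\widehat G_{sk}-\bar G_k)/S_k$. Given $T$, the centered outputs on objective $k$, divided by $S_k$, have an exponentially tilted uniform law on the unit sphere of an $(n-1)$-dimensional space. Column $k$ of $X$ represents their projection onto an $(r-1)$-dimensional subspace that contains the direction of the tilt. Hence $\theta'$ is the centered version of $(S_kg_{sk}/\sigma_k^2)$, and near the origin
$$p_t(x)=\prod_k\Big(1-\sum_sn_sx_{sk}^2\Big)^{(n-r-2)/2}.$$

For (b), let $T$ be the vector of grand means, and let $X$ and $\theta'$ be the centered versions of $\widehat G$ and $(\theta_{sk})$. The mean is strictly increasing in the natural parameter, so the orderings agree. Here $p_t(x)=\prod_{s,k}\bar f_{sk}(t_k+x_{sk})$, where $\bar f_{sk}$ is the density of an average of $n_s$ draws from $f_k$. Each $\bar f_{sk}$ is bounded below on compact subsets of its interval. Thus $\gamma_t$ and $h_t$ exist, and an exhaustion by compact sets makes them measurable in $t$. □

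Model (b) includes exponential outputs, and gamma outputs with a known shape for each objective.

### 6.2 Sequential Allocation

Now let the systems be simulated independently, with i.i.d. normal replications and known positive definite covariance matrices. Consider a procedure that takes a fixed total number of replications, choosing each system to simulate from a distribution that depends on the past. For a given sequence of systems and outputs $\omega$ along that sequence, let $\pi(\omega)$ be the product of the probabilities with which the procedure makes the successive choices.

**Proposition 2.** *Let $r\ge3$ and $d\ge2$. Suppose that, for some sequence that includes every system, $\pi$ is bounded away from zero near an output $\omega^0$ whose $r$ sample mean vectors coincide. Then the conclusion of Theorem 1(a) can be attained by changing only the final selection.*

*Proof.* On the event that the procedure follows this sequence, the outputs have density $\pi(\omega)$ times their density under static sampling. Define $\Gamma$, $X$, $\theta$, and $\phi$ as for that static design. Let $T$ consist of the constant component of $\widehat G$ and the within-system residuals. Then $(X,T)$ are linear coordinates for $\omega$, and $X$ and $T$ are independent under static sampling.

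Since $X=0$ at $\omega^0$, there are $h,\gamma>0$ and a nonempty open set $\mathcal T$ such that $\pi\phi\ge\gamma$ when $\|X\|\le h$ and $T\in\mathcal T$. If the sequence was followed and $T\in\mathcal T$, add $\gamma\psi_A(X/h)/(\pi(\omega)\phi(X))$ to the probability of returning $A$. The overall probability of returning $A$ changes by
$$\gamma h^{d(r-1)}e^{-\|\theta\|^2/2}\;\mathbb P^{\rm static}_g\{T\in\mathcal T\}\;\mathbb L\psi_A(h\theta).$$
Theorem 2 completes the proof. □

**Corollary 1.** *Proposition 2 applies to Algorithm 1 of Applegate et al. [2018] with the SCORE or iSCORE allocation, provided that the algorithm stops on reaching its budget $b$ and that its minimum-sample proportion is at most $n_0/b$, where $n_0>d$ is its initial sample size.*

*Proof.* The condition on the minimum-sample proportion ensures that no replications are forced. Consider the sequence in which system 1 receives every replication after the initial stage. Choose $\omega^0$ so that all initial sample covariance matrices are nonsingular and systems $2,\dots,r$ have sample mean $\mathbf 0$. Let every output of system 1 be strictly negative except the last, which brings its sample mean to $\mathbf 0$.

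Near $\omega^0$, the estimated Pareto set is $\{1\}$ at every allocation update. The estimated gaps, variances, and scores are bounded away from zero and infinity. The algorithm then chooses the proportion $\alpha_1$ to maximize a minimum of rates of the form
$$\frac{(\widehat G_{jk}-\widehat G_{1k})^2}{2\big(\hat\sigma_k^2(1)/\alpha_1+\hat\sigma_k^2(j)/\alpha_j\big)},\qquad\alpha_j=\lambda_j(1-\alpha_1),$$
where the normalized inverse scores $\lambda_j$ are bounded away from zero. This minimum is bounded away from zero at $\alpha_1=1/2$, and it is at most a constant times $\alpha_1$. Hence the chosen $\alpha_1$ is bounded away from zero. The algorithm samples system 1 with this probability, so $\pi$ is bounded away from zero near $\omega^0$. □

The allocation in Corollary 1 may use estimated covariance matrices, but the improved selection uses the true ones.

## 7 Concluding Remarks

For three or more independent normal systems with known covariance matrices and at least two objectives, the estimated Pareto set can be uniformly improved under every fixed allocation. The improvement is invisible to the decay rate, and it cannot be obtained one system at a time.

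Our rule proves that an improvement exists, but we do not propose it for implementation. Its constants come from compactness arguments, and its gain may be very small. We do not know how much a rule that is never worse can gain when there are many systems. We also leave open the case of two systems with dependent objectives, the case of unknown covariance matrices that differ across systems, and admissibility when the loss is the number of misclassified systems.
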